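# The Exact Price of Station-by-Station Peak Shaving for EV Charging in Multiple Parking Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microgrid pays for the peak of its total load, yet the SCS algorithm of Alinia, Hajiesmaili and Crespi lowers this peak by filling the valleys of each parking station separately. We determine how far any station-by-station method can go in their model. There, all electric vehicles (EVs) are available in the first slot, each EV has a deadline and a rate limit, and each station has a local peak constraint. Call a scheduling rule *local* if no station sees the requests of another. For $m$ stations, the best worst-case ratio, over all horizons, between the global peak of a local rule and the minimum global peak for the same EVs is exactly $\rho_m$, the largest real root of
$$\sum_{i=0}^{m}(-1)^i\frac{(m+1-i)^i}{i!}\,\rho^{\,m-i}.$$
Thus $\rho_2=1+1/\sqrt2$, $\rho_4\approx2.278$, and $\rho_m$ tends to $e$ from below. The lower bound is approached as the horizon grows, and it holds even with shared randomness and unlimited computation. A deterministic rule matches it on every horizon while respecting all rate limits and local constraints. In contrast, SCS has ratio at least $m$, and perfect valley filling within each station has ratio exactly $m$.

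## I. Introduction

A large electricity customer is billed partly for its highest demand in a billing cycle. EV charging can raise this demand sharply, but it can also be moved in time. How much of that flexibility can be used depends on what the scheduler knows when it places the load.

### A. Peak Shaving in a Microgrid

Alinia, Hajiesmaili and Crespi [1] study a microgrid with $m$ parking stations under local and global peak constraints. Their Smart Charging Scheduling (SCS) algorithm selects EVs for revenue, building on the method of Jain et al. [2]. It adds a valley-filling step whose purpose is to reduce the global peak.

In their experiments, SCS lowers the peak by 16% relative to [2]. It also comes close to the smallest peak among revenue-optimal solutions, which they call Pseudo-Optimal. They give no worst-case bound on the peak.

### B. EV Charging Scheduling Without Coordination

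Although SCS is presented as a centralized algorithm, each of its scheduling decisions uses the EVs and the remaining capacity of one station only. It could therefore run without any exchange of requests between stations. This is a useful property, and we ask what it must cost.

The difficulty is that a flat local load need not help the microgrid. If each station spreads its demand evenly up to its own deadline, all stations draw power in the first slot. A station with late deadlines should leave early slots to stations that it cannot see. However, it must not concentrate its own load too much in doing so.

### C. Problem and Contributions

We compare the global peak of a local rule with the minimum global peak for the same EVs. The worst case of this quotient, over all instances and horizons with $m$ stations, is the rule's *peak ratio*. Our contributions are as follows.

- **A lower bound for all local rules.** No local rule, deterministic or randomized, has peak ratio below $\rho_m$ (Theorem V.1). This holds for every slackness, rate limit and choice of capacities. A local algorithm that may reject EVs, but guarantees a fraction $\mu$ of the optimal revenue, still has worst-case peak at least $\mu\rho_m$ times Pseudo-Optimal.

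- **A matching algorithm.** A deterministic local rule serves every locally feasible set of EVs with peak ratio $\rho_m<e$ (Theorem IV.3). It needs no slackness and no extra local capacity.

- **The position of valley filling.** SCS has peak ratio at least $m$, and any rule that minimizes each station's own peak has ratio exactly $m$ (Proposition V.2). The optimal ratio is $e-e\pi^2/(2m^2)+O(m^{-3})$ (Proposition V.3). This improvement depends on the assumption of [1] that all EVs are present initially. With arbitrary arrival times, no local rule has ratio below $m$ (Proposition V.4).

These lower bounds concern information. A scheduler that sees all admitted EVs can minimize the peak by linear programming.

### D. Paper Organization

Section II discusses earlier work, and Section III defines local rules. Section IV presents and analyzes the optimal rule. Section V proves the lower bounds, and Section VI concludes.

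## II. Related Work

### A. Scheduling in a Single Station

Jain et al. [2] approximate the revenue from rate-limited jobs with deadlines. Wu and Loiseau [3] and Guo and Shen [4] give further algorithms for that objective. These works do not consider the combined peak of separately scheduled stations.

The constant $e$ is known from online peak minimization. The closest earlier result is by Bar-Noy, Freund and Naor [5], who prove that $e$ is the optimal competitive ratio for fractional load balancing on linearly ordered servers. Their servers correspond to our slots, and their jobs to EVs without rate limits. Bansal, Kimbrel and Pruhs [6] obtain the same constant for the maximum speed of a processor.

With one EV per station, a local rule is also an online rule. Hence [5] already gives the limiting lower bound $e$ when the number of stations is unbounded. Without rate limits and local constraints, the ratio $e$ is attained by spreading a demand with deadline $d$ over $[d/e,d]$ with density $1/\tau$. This is the randomized doubling distribution familiar from online bidding [7]. We claim neither observation as new. Our contribution is the exact value for every $m$, together with a rule that attains it under both kinds of constraint.

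### B. Scheduling in Multiple Stations

Gan, Topcu and Low [8] flatten the aggregate load through repeated communication between EVs and a utility. Nakahira, Ferragut and Wierman [9] study distributed deadline scheduling with the variance of the load as the objective. We allow no communication and bound the worst-case peak.

The comparison of uncoordinated decisions with a centralized optimum follows Papadimitriou and Yannakakis [10], Irani and Rabani [11], and work on oblivious routing [12]. Our construction uses the delay equation $X'(z)=-\theta X(z-1)$. Its explicit solution and its oscillation threshold $\theta=1/e$ are classical [13]. We prove the properties that we need.

## III. System Model

We use the model of [1]. There are $m$ stations and $T$ slots. EV $i$ is parked at station $P(i)$ and is available from slot 1. It has demand $D_i>0$, deadline $d_i\in\{1,\dots,T\}$, maximum rate $k_i>0$ and value $v_i>0$. The value is earned only if the whole demand is delivered.

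An instance has slackness $s\ge1$ if $D_i\le k_id_i/s$ for all $i$. Station $j$ may draw at most $C_j$ per slot, and the global limit is $C_{\rm total}$.

We identify slot $t$ with the interval $(t-1,t]$ and regard its energy as delivered at a constant rate. The letters $\tau$ and $u$ denote real times.

### A. Problem Formulation

A *schedule* of a set $S$ of admitted EVs consists of numbers $y_i(t)\in[0,k_i]$, equal to zero for $t>d_i$, such that
$$\sum_t y_i(t)=D_i\quad(i\in S),\qquad \sum_{i\in S:\,P(i)=j}y_i(t)\le C_j\quad(\text{all }j,t).$$
The set $S$ is *locally feasible* if it has a schedule. The *peak* of a schedule is $\max_t\sum_{i\in S}y_i(t)$, and $\mathrm{OPT}(S)$ is the minimum peak over all schedules of $S$. If $S$ contains all EVs and $\mathrm{OPT}(S)\le C_{\rm total}$, then $\mathrm{OPT}(S)$ is the Pseudo-Optimal value of [1].

### B. Local Rules

A *local rule* schedules every locally feasible $S$ so that the schedule of station $j$ depends only on:

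- the index $j$ and the EVs at station $j$;
- the parameters $m,T,s,C_1,\dots,C_m,C_{\rm total}$;
- a random seed, shared by all stations and independent of the requests.

Its *peak ratio* is the supremum of $\mathbb E[\text{peak}]/\mathrm{OPT}(S)$ over all nonempty instances with $m$ stations. A *local algorithm* has the same information but may also reject EVs.

SCS, with a fixed tie-breaking order, is a local algorithm. Its admission test, SmartAllocate and ReConsider each act within one station, and its dual variables do not affect the schedule. The listed algorithm never reads $C_{\rm total}$. It respects that limit whenever $\sum_jC_j\le C_{\rm total}$, as in the experiments of [1]. We likewise treat the global peak as the quantity to be reduced.

## IV. Scheduling Algorithm

### A. LAB Algorithm

In the *Look-Ahead Budget* (LAB) algorithm, a station computes how much energy it must deliver by each future time. It converts each such amount into a present charging rate using a weight function $h$, and it takes the largest of these rates as its budget. We first construct $h$. Throughout the construction, derivatives in $z$ are taken at non-integer points.

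**The constant.** For $\theta\ge0$, let $X(z)=0$ for $z<0$, and let
$$X(z)=\sum_{0\le i\le z}\frac{(-\theta)^i(z-i)^i}{i!}\qquad(z\ge0).$$
Then $X=1$ on $[0,1]$, $X$ is continuous on $[0,\infty)$, and
$$X'(z)=-\theta X(z-1).\tag{1}$$

The set of $\theta\ge0$ for which $X$ has a zero in $[0,m+1]$ is closed. It excludes $0$, and it contains $1$ because $X(2)=1-\theta$. From now on, $\theta$ is its least element.

By continuity in $\theta$, we have $X\ge0$ on $[0,m+1]$. By (1), $X$ is strictly decreasing on the unit interval after its first zero. That zero must therefore be $m+1$, and
$$X>0\text{ on }[0,m+1),\qquad X(m+1)=0,\qquad X<0\text{ on }(m+1,m+2].\tag{2}$$
In particular, $\theta$ is the least positive root of $X(m+1)$, viewed as a polynomial in $\theta$. Hence $1/\theta$ is the number $\rho_m$ defined in the abstract.

**The weight function.** Put $p(z)=0$ for $z<0$. For $0\le z<m$, put
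$$p(z)=\frac{X(z)}{X(z+1)},\qquad a(z)=p(z)-p(z-1).$$
Equation (1) gives
$$p'(z)=\theta\,p(z)\,a(z).\tag{3}$$

We claim that $a>0$. On $[0,1)$ we have $a=p>0$. If $m>1$, then $a(1)=p(1)-p(0)>0$, and $a$ is continuous on $[1,m)$. At a first zero $z$ of $a$, equation (3) would make $p$ strictly increasing on $[0,z]$. This would give $a(z)>0$, a contradiction.

By (2), $p$ is therefore a continuous increasing bijection from $[0,m)$ onto $[1,\infty)$. For a constant $c>0$, define
$$H(z)=c\int_z^m X(y)X(m-y)\,dy\quad(0\le z\le m),\qquad H(z)=0\quad(z>m),$$
and set $h(p(z))=H(z)$ for $0\le z<m$. The function $h$ is positive, continuous and decreasing on $[1,\infty)$. We choose $c$ so that
$$\int_1^\infty h(x)\,\frac{dx}{x}=1.\tag{4}$$
The proof of Lemma IV.1 shows that this integral is finite.

> **Algorithm 1: LAB at station $j$**
>
> **Input:** the locally feasible set $S_j$ of EVs admitted at station $j$.
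>
> 1. For $u\in[0,T]$, let $G_j(u)$ be the least energy that a schedule of $S_j$ delivers during $(0,u]$.
> 2. For $\tau\in(0,T]$, let $\displaystyle b_j(\tau)=\max_{\tau\le u\le T}\frac{G_j(u)\,h(u/\tau)}{\tau}$.
> 3. Give slot $t$ the budget $B_j(t)=\int_{t-1}^t b_j(\tau)\,d\tau$.
> 4. By a maximum flow computation, find a schedule of $S_j$ whose load in each slot $t$ is at most $\min\{C_j,B_j(t)\}$.

Each $G_j(u)$ is the value of a linear program. The function $G_j$ is continuous and nondecreasing, with $0\le G_j(u)\le C_ju$.

### B. Analysis

For $f:[1,\infty)\to[0,\infty)$, let
$$A(f)=\sup\Big\{\sum_{q=1}^m(x_q-x_{q-1})f(x_q)\ :\ x_0=0,\ 1\le x_1\le\dots\le x_m\Big\}.$$
We call each such sum the *area of a staircase* for $f$. Part (a) of the next lemma will give the lower bound. Parts (b) and (c) will give the peak bound and the feasibility of LAB, respectively.

**Lemma IV.1.**

*(a) Every measurable $f\ge0$ satisfies $A(f)\ge\rho_m\int_1^\infty f(x)\,dx/x$.*

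*(b) $A(h)=\rho_m$.*

*(c) The function $\Phi(w)=\int_{1/w}^\infty h(x)\,dx/x$ satisfies $\Phi(w)\le w$ for $0<w\le1$.*

*Proof.* (a) For $z\in[0,1)$, call the staircase with $x_q=p(z+q-1)$ *canonical*. By (3), the average area of the canonical staircases is
$$\int_0^m a(z)f(p(z))\,dz=\frac1\theta\int_0^m f(p(z))\frac{p'(z)}{p(z)}\,dz=\rho_m\int_1^\infty f(x)\,\frac{dx}{x}.\tag{5}$$
This average is at most $A(f)$.

(b) For now, let $c>0$ be arbitrary. We show that every canonical staircase has maximum area for $h$. Write $\Delta(z)=H(z)-H(z+1)$. For $0\le z\le m$,
$$\theta\,\Delta(z)=c\,X(z+1)X(m-z).$$
Indeed, both sides are continuous and vanish at $z=m$. By (1), both have derivative
$$c\,\theta\,[X(z+1)X(m-z-1)-X(z)X(m-z)].$$
It follows that $H'=-\theta p\Delta$. Together with (3), this gives
$$p'(z)\Delta(z)+a(z)H'(z)=0.\tag{6}$$

Define a continuous nonincreasing function $\hat h$ on $[0,\infty)$ by $\hat h=H(1)$ on $[0,1]$ and $\hat h(p(z))=H(z+1)$ for $0\le z<m$. It vanishes beyond $p(m-1)$. Let
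$$E(z)=\int_{p(z-1)}^{p(z)}\big(H(z)-\hat h(x)\big)\,dx\qquad(0\le z<m).$$

The function $E$ is continuous. The lower limit jumps from $0$ to $1$ at $z=1$, but the integrand then vanishes on $[0,1]$. The lower limit also contributes nothing to $E'$: it is constant for $z<1$, and the integrand vanishes there for $z>1$. Thus $E'$ is the left side of (6), and $E$ equals a constant $\lambda$.

The difference $H(z)-\hat h(x)$ is nonpositive for $x<p(z-1)$ and nonnegative for $x>p(z-1)$. Consequently, for $x=p(z)$ and $0\le x'\le x$,
$$(x-x')\,h(x)\le\lambda+\int_{x'}^{x}\hat h,$$
with equality when $x'=p(z-1)$.

Summing over the steps bounds every staircase area by the finite number $m\lambda+\int_0^\infty\hat h$. A canonical staircase has equality at every step and ends at $x_m\ge p(m-1)$, so it attains this number. By (5),
$$\rho_m\int_1^\infty h(x)\,\frac{dx}{x}=A(h)<\infty.$$
The normalization (4) is therefore possible, and it gives $A(h)=\rho_m$.

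(c) Let $f(x)=h(x/w)/w$. The staircase for $f$ with points $x_q$ has the same area as the staircase for $h$ with points $x_q/w$. Hence $A(f)\le\rho_m$. Part (a) now gives $\Phi(w)/w=\int_1^\infty f(x)\,dx/x\le1$. ∎

Part (b) implies $xh(x)\le\rho_m$. Thus $b_j\le\rho_mC_j$, and the budgets are finite. Rate limits and the local constraint may prevent a station from using its whole budget in a slot. The next lemma shows that the usable part is enough.

**Lemma IV.2.** *If $S_j$ is locally feasible, the schedule in Line 4 exists.*

*Proof.* Form a network with the following arcs:

- from the source to EV $i$, with capacity $D_i$;
- from EV $i$ to each slot $t\le d_i$, with capacity $k_i$;
- from slot $t$ to the sink, with capacity $\min\{C_j,B_j(t)\}$.

For $I\subseteq S_j$, write $D(I)=\sum_{i\in I}D_i$ and
$$r(\tau)=\min\Big\{C_j,\sum_{i\in I:\,d_i\ge\tau}k_i\Big\}.$$
The function $r$ is nonincreasing and constant on each slot. By the max-flow min-cut theorem, it suffices to prove for every $I$ that
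$$D(I)\le\sum_{t=1}^T\min\{B_j(t),r(t)\}=\int_Ub_j+\int_Vr.\tag{7}$$
Here $U$ is the union of the slots with $B_j(t)<r(t)$, and $V=(0,T]\setminus U$.

Put $g(u)=D(I)-\int_u^Tr$. No schedule delivers more than $\int_u^Tr$ to $I$ after time $u$. Hence $g(u)\le G_j(u)$, and in particular $g(0)\le0$. For $0<\tau\le T$, define
$$w(\tau)=\exp\Big(-\int_{U\cap(\tau,T]}\frac{d\xi}{\xi}\Big),\qquad u(\tau)=T\exp\Big(-\int_{V\cap(\tau,T]}\frac{d\xi}{\xi}\Big).$$
Then $u(\tau)w(\tau)=\tau$, $w(\tau)\le1$, and $\tau\le u(\tau)\le T$.

Consider the continuous, piecewise continuously differentiable function
$$M(\tau)=g(u(\tau))\,\Phi(w(\tau)).$$
Inside a slot of $U$, the value $u$ is constant and $w=\tau/u$. Since $\Phi'(w)=h(1/w)/w$,
$$M'(\tau)=\frac{g(u)\,h(u/\tau)}{\tau}\le b_j(\tau).$$
Inside a slot of $V$, the value $w$ is constant and $u=\tau/w$. Lemma IV.1(c) and the monotonicity of $r$ give, except at finitely many points,
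$$M'(\tau)=r(u)\,\frac{\Phi(w)}{w}\le r(u)\le r(\tau).$$

By (4), $M(T)=D(I)$. Now let $\tau\to0$. If the first slot lies in $U$, then $w\to0$ and $M\to0$. Otherwise $u\to0$ and $M\to g(0)\Phi(w)\le0$. Integrating the two bounds on $M'$ proves (7). ∎

**Theorem IV.3.** *For every horizon and every locally feasible set $S$ on $m$ stations, LAB produces a schedule of $S$ with peak at most $\rho_m\,\mathrm{OPT}(S)$.*

*Proof.* Lemma IV.2 gives a schedule. To bound its peak, restrict a minimum-peak schedule of $S$ to each station. This shows that
$$\sum_jG_j(u)\le u\cdot\mathrm{OPT}(S)\qquad(0\le u\le T).$$

Fix $\tau$, and let $u_j$ attain the maximum in Line 2. Renumber the stations so that $u_1\le\dots\le u_m$, and put $u_0=0$. Since each $G_j$ is nondecreasing,
$$\sum_{j\le q}G_j(u_j)\le\sum_jG_j(u_q)\le u_q\cdot\mathrm{OPT}(S)\qquad(q=1,\dots,m).$$
The numbers $h(u_j/\tau)$ are nonnegative and nonincreasing in $j$. Summation by parts and Lemma IV.1(b) therefore give
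$$\sum_jb_j(\tau)\le\mathrm{OPT}(S)\sum_j\frac{u_j-u_{j-1}}{\tau}\,h\Big(\frac{u_j}{\tau}\Big)\le\rho_m\,\mathrm{OPT}(S).$$
Integrating over slot $t$ gives the same bound on $\sum_jB_j(t)$, and hence on the load of that slot. ∎

LAB can be applied to the EVs admitted by SCS, or by any other selection method, without changing the revenue. It meets the global limit whenever $\sum_jC_j\le C_{\rm total}$ or $\mathrm{OPT}(S)\le C_{\rm total}/\rho_m$. If the budgets are computed numerically, rounding them up by a factor of at most $1+\varepsilon$ preserves Lemma IV.2 and multiplies the peak bound by at most $1+\varepsilon$.

## V. Lower Bounds

### A. A Lower Bound for Every Local Algorithm

Fix $m$, $T\ge2$, $s\ge1$, a rate $k>0$, and any positive capacities. Let
$$W_0=\min\{k/s,\ C_1,\dots,C_m,\ C_{\rm total}/m\}.$$
Call an instance *light* if each station has at most one EV, and each EV has value 1, rate limit $k$ and demand at most $W_0$. A light instance has slackness $s$, and all its EVs can be served within all constraints. We write $\mathrm{OPT}$ for the minimum peak needed to serve them all, which is the Pseudo-Optimal value.

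**Theorem V.1.** *Suppose that on every light instance a local algorithm has expected revenue at least $\mu$ times the optimum and expected peak at most $\beta\cdot\mathrm{OPT}$. Then*
$$\beta\ \ge\ \mu\,\rho_m\,\frac{\ln T}{\ln T+m+2\rho_m}.$$
*In particular, the smallest peak ratio of a local rule for $m$ stations is exactly $\rho_m$.*

*Proof.* We first average over station names and demand sizes, and then over time.

Suppose station $j$ holds one EV with deadline $d$ and demand $W\le W_0$. Let $f_j(d,W,t)\in[0,1]$ be the expected fraction of $W$ that it delivers in slot $t$. By locality, this number does not depend on the other stations' requests. The instance containing only this EV shows that
$$\sum_{t\le d}f_j(d,W,t)\ge\mu.$$

Fix a positive integer $L$. For $\nu\in\{0,\dots,L-1\}^T$, put
$$\kappa_\nu=W_0\prod_{n=1}^Tn^{\nu_n-L}.$$
Let $f(d,t)$ be the average of $f_j(d,\kappa_\nu,t)$ over all $j$ and $\nu$. Then $\sum_{t\le d}f(d,t)\ge\mu$.

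For every $n\in\{1,\dots,T\}$ we have $n\kappa_\nu\le W_0$. Replacing $\kappa_\nu$ by $n\kappa_\nu$ shifts the coordinate $\nu_n$ by one, so it changes the average by at most $1/L$.

Take integers $0=d_0<d_1<\dots<d_l\le T$ with $l\le m$. Create $l$ EVs, the $q$th with deadline $d_q$ and demand $(d_q-d_{q-1})\kappa_\nu$, and assign them to distinct stations. This instance is light. Charging the $q$th EV at rate $\kappa_\nu$ during $(d_{q-1},d_q]$ shows that $\mathrm{OPT}\le\kappa_\nu$.

The expected load of each slot $t$ is therefore at most $\beta\kappa_\nu$. Divide by $\kappa_\nu$, and average over $\nu$ and over all assignments to distinct stations. We obtain
$$\sum_{q=1}^l(d_q-d_{q-1})f(d_q,t)\le\beta',\qquad\text{where }\beta'=\beta+T/L.\tag{8}$$
This inequality also holds with repeated deadlines, since repeats contribute zero terms.

For real $u\ge\tau\ge1$, define $F(u,\tau)=f(\lceil u\rceil,\lceil\tau\rceil)$ if $u\le T$, and $F(u,\tau)=0$ otherwise. The case $l=1$ of (8) gives $f(d,t)\le\beta'/d$, and so $F(u,\tau)\le\beta'/u$.

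Fix $\tau\in[1,T]$. Let $u_0=0$ and $\tau\le u_1\le\dots\le u_m$. Since $u_q-u_{q-1}\le\lceil u_q\rceil-\lceil u_{q-1}\rceil+1$, applying (8) to the points with $u_q\le T$ gives
$$\sum_{q=1}^m(u_q-u_{q-1})F(u_q,\tau)\le\beta'\Big(1+\frac m\tau\Big).$$
The left side is the area of an arbitrary staircase for the function $x\mapsto\tau F(\tau x,\tau)$. By Lemma IV.1(a),
$$\rho_m\int_\tau^TF(u,\tau)\,\frac{du}{u}\le\beta'\Big(\frac1\tau+\frac m{\tau^2}\Big).$$
Integrate over $\tau\in[1,T]$ and exchange the order of integration:
$$\rho_m\int_1^T\Big(\int_1^uF(u,\tau)\,d\tau\Big)\frac{du}{u}\le\beta'(\ln T+m).\tag{9}$$

The interval $(1,u]$ contains all of the slots $1,\dots,\lceil u\rceil$ except the first and possibly the last. Each of these two slots contributes at most $\beta'/u$ to $\sum_{t\le\lceil u\rceil}f(\lceil u\rceil,t)$. Hence the inner integral in (9) is at least $\mu-2\beta'/u$, and
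$$\rho_m(\mu\ln T-2\beta')\le\beta'(\ln T+m).$$
Letting $L\to\infty$ proves the stated inequality.

A local rule has $\mu=1$. Letting $T\to\infty$ shows that its peak ratio is at least $\rho_m$, and Theorem IV.3 attains this value. ∎

### B. Comparison with Valley Filling

**Proposition V.2.** *For every slackness $s$, there are instances on which SCS admits all EVs and its peak is arbitrarily close to $m$ times the minimum. Every local rule that minimizes each station's own peak has peak ratio exactly $m$.*

*Proof.* Choose integers $0=d_0<d_1<\dots<d_m=T$ with $d_1\ge s$, and a positive $\kappa\le\min\{C_1,\dots,C_m,C_{\rm total}/m\}$. Give station $j$ exactly $d_j$ EVs. Each has deadline $d_j$, and its demand and rate limit both equal $\kappa(1-d_{j-1}/d_j)$.

Serving these EVs evenly during $(d_{j-1},d_j]$ gives total load $\kappa$ in every slot. Hence the minimum peak is $\kappa$.

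SCS admits each EV and places it in a slot that is still empty at its station. The load of station $j$ is then constant on slots $1,\dots,d_j$. This is also the only load profile that minimizes the station's own peak. In both cases, the first slot has total load
$$\kappa\sum_{j=1}^m\Big(1-\frac{d_{j-1}}{d_j}\Big).$$
With $d_j=L^j$ for $j\ge1$ and $L\to\infty$, this tends to $m\kappa$.

For the upper bound, each station's minimum peak is at most $\mathrm{OPT}(S)$. ∎

The gap is already visible with the default parameters of [1], namely $m=4$, $T=24$, $s=1.5$, $C_j=125$ and $C_{\rm total}=500$. Take $\kappa=20$ and deadlines $2,5,11,24$. The minimum peak is $20$, the peak of SCS exceeds $53.7$, and the peak of LAB is at most $45.6$.

### C. The Effect of the Number of Stations

The first values are as follows.

| Stations $m$ | 1 | 2 | 3 | 4 | $m\to\infty$ |
|---|---|---|---|---|---|
| Perfect local valley filling | 1 | 2 | 3 | 4 | $\infty$ |
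| Best local rule, $\rho_m$ (rounded) | 1 | 1.707 | 2.075 | 2.278 | $e$ |

**Proposition V.3.** *Let $\psi(\eta)=\frac{\sin\eta}{\eta}\,e^{\eta\cot\eta}$. For every $m\ge1$,*
$$\psi\Big(\frac{\pi}{m+1}\Big)<\rho_m<\psi\Big(\frac{\pi}{m+2}\Big)<e.$$
*Consequently, $\rho_m=e-e\pi^2/(2m^2)+O(m^{-3})$.*

*Proof.* Integrating $-X'(y+1)/X(y+1)=\theta p(y)$ gives $p(z)=\exp\big(\theta\int_{z-1}^zp\big)$ for $0\le z<m$. At the point where $p(z)=e$, monotonicity yields $e<\exp(\theta e)$. Thus $\rho_m<e$.

The function $\psi$ decreases from $e$ to $0$ on $(0,\pi)$. Hence $\rho_m=\psi(\eta)$ for a unique $\eta$ in this interval. Let
$$Y(z)=e^{-z\eta\cot\eta}\sin(\eta z).$$
Differentiation gives $Y'(z)=-\theta Y(z-1)$. In particular, $Y'>0$ on $(0,1)$. For $z\ge0$,
$$Y(z)=\int_0^1X(z-y)\,Y'(y)\,dy,$$
because the two sides agree on $[0,1]$ and satisfy the same delay equation afterwards.

By (2), $Y>0$ on $(0,m+1]$ and $Y(m+2)<0$. The first positive zero of $Y$ is $\pi/\eta$, so $m+1<\pi/\eta<m+2$. This proves the inequalities. The expansion follows from $\psi(\eta)=e\,(1-\eta^2/2+O(\eta^4))$. ∎

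### D. The Effect of Arrival Times

Suppose now that each EV can be charged only in a given interval of slots, called its window. Slackness is measured against the length of the window.

**Proposition V.4.** *With arbitrary arrival times, every local rule has peak ratio at least $m$, for every slackness.*

*Proof.* Let $L\ge2$ be an integer, $T=L^m$ and $J_1=\{1,\dots,T\}$. Choose $\kappa>0$ small enough that the EVs below meet all slackness and capacity requirements.

For $j=1,\dots,m$, give station $j$ one EV with window $J_j$ and demand $\kappa(1-1/L)|J_j|$. Split $J_j$ into $L$ equal intervals. Let $J_{j+1}$ be one on which the expected combined load of stations $1,\dots,j$ has the largest average. By locality, later choices do not affect this load.

By induction, that average is at least $j\kappa(1-1/L)$. The single slot $J_{m+1}$ therefore has expected load at least $m\kappa(1-1/L)$. On the other hand, serving EV $j$ at rate $\kappa$ on $J_j\setminus J_{j+1}$ gives peak $\kappa$. Let $L\to\infty$. ∎

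## VI. Conclusion

When all EVs are present in the first slot, the price of scheduling $m$ stations without sharing their requests is exactly $\rho_m$. The worst-case peak ratio of the valley-filling step in [1] can thus be reduced from at least $m$ to $\rho_m<e$, with no change in revenue and no communication. No local rule can reduce it further over all horizons.

We have not determined the best ratio for a fixed short horizon such as $T=24$, where $\rho_m$ is only an upper bound. The lower bound also uses the fact that stations do not know the minimum global peak. The best ratio when this one number is announced to them remains open.

## References

[1] B. Alinia, M. H. Hajiesmaili, and N. Crespi, "Microgrid revenue maximization by charging scheduling of EVs in multiple parking stations," arXiv:1606.01740, 2016.

[2] N. Jain, I. Menache, J. Naor, and J. Yaniv, "Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters," in *Proc. ACM SPAA*, 2012.

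[3] X. Wu and P. Loiseau, "Algorithms for scheduling malleable tasks," arXiv:1501.04343, 2015.

[4] L. Guo and H. Shen, "Efficient approximation algorithms for the bounded flexible scheduling problem in clouds," *IEEE Trans. Parallel Distrib. Syst.*, vol. 28, no. 12, 2017.

[5] A. Bar-Noy, A. Freund, and J. Naor, "On-line load balancing in a hierarchical server topology," *SIAM J. Comput.*, vol. 31, no. 2, 2001.

[6] N. Bansal, T. Kimbrel, and K. Pruhs, "Speed scaling to manage energy and temperature," *J. ACM*, vol. 54, no. 1, 2007.

[7] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, no. 4, 2008.

[8] L. Gan, U. Topcu, and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Syst.*, vol. 28, no. 2, 2013.

[9] Y. Nakahira, A. Ferragut, and A. Wierman, "Minimal-variance distributed deadline scheduling," arXiv:2004.12280, 2020.

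[10] C. H. Papadimitriou and M. Yannakakis, "Linear programming without the matrix," in *Proc. ACM STOC*, 1993.

[11] S. Irani and Y. Rabani, "On the value of coordination in distributed decision making," *SIAM J. Comput.*, vol. 25, no. 3, 1996.

[12] H. Räcke, "Minimizing congestion in general networks," in *Proc. IEEE FOCS*, 2002.

[13] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations: With Applications*. Oxford University Press, 1991.
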